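\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calb}{{\cal B}}
\newcommand{\calp}{{\cal P}}
\newcommand{\calt}{{\cal T}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Optimal Policies of Stochastic Knapsack Problems\\
Need Not Have Fluid or Diffusion Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value function of a stochastic knapsack problem has a fluid limit.
We show that the process which follows the optimal policy need not have
one, even with a single resource, i.i.d.\ requests, three prices and
finitely many batch sizes. For a suitable finite set of prices and sizes,
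a suitable ratio of capacity to horizon, and an open set of arrival
probabilities, the quantity supplied obeys no law of large numbers, and
no central limit theorem under any centering. As the problem is scaled
up, the accepted share of one rare class of requests moves infinitely
often between more than $99\%$ and less than $1\%$. This disproves a
conjecture of Lu on batch demands. We also prove that no algorithm can
decide whether a given three-price problem has a fluid limit.

\medskip
\noindent\textbf{Keywords:} stochastic knapsack problem, fluid limit,
diffusion approximation, heteroclinic cycle, undecidability.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 90C40, 60F17,
34C37, 03D35.
\end{abstract}

\section{Introduction}

The stochastic knapsack problem is a basic model of admission control and
revenue management. Its dynamic program rarely has an explicit solution,
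so one scales time and capacity together and looks for limits. Lu
\cite{lu} relates the limit of the value function to a homogeneous
Monge--Amp\`ere equation, and proposes fluid and diffusion limits for the
number of units supplied under the optimal policy. His diffusion
approximation is stated for unit demands. He conjectures
\cite[Remark in Sec.~3]{lu} that for general batch sizes the process also
converges weakly, to the solution of a stochastic differential equation.
We show that in general there is no limit of either order.

The model is as follows. A seller has $W$ units and $T$ periods. Each
period brings a request $(P,Q)$ for $Q$ units at unit price $P$.
\begin{itemize}
\item The requests are i.i.d.\ and take finitely many values. The size
$Q$ is a nonnegative integer, and $Q=0$ means that nobody arrives.
\item Each request is accepted in full or rejected on arrival.
\end{itemize}
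The optimal expected revenue from $d$ units and $n$ periods satisfies
\begin{equation}\label{dp}
V_0(d)=0,\qquad V_{n+1}(d)=\ex\max\{V_n(d),\,PQ+V_n(d-Q)\},
\end{equation}
with $V_n(d)=-\infty$ for $d<0$. We speak of the \emph{state} $(n,d)$ when
$d$ units are in stock and $n$ periods follow the current one. The optimal
policy accepts when the second term in the maximum is the larger. Ties may
be broken in any way. Let $Y_T(t)$ be the number of units it supplies in
the first $t$ periods. Fix the distribution and a number $w>0$, and put
$W=\lfloor wT\rfloor$. The problem \emph{has a fluid limit} if
$Y_T(\lfloor sT\rfloor)/T$ converges in probability, uniformly in
$s\in[0,1]$, to a deterministic function.

Earlier work is of three kinds. Structural studies show that batch demands
can destroy the monotonicity of the optimal policy \cite{lee,prk}. Studies
of heuristics show that with finitely many types, simple policies lose
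only a bounded amount of revenue \cite{ag,bw,vb}; this does not determine
the path that the optimal policy takes. Limit theorems for the optimal
policy itself are known for unit rewards and continuous sizes, and for the
related problem of selecting a monotone subsequence
\cite{ans,gs,akx}. We know of no earlier example with a fixed finite
distribution in which the law of large numbers fails.

Our main result, Theorem \ref{main}, gives an open set of such
distributions on a fixed finite support with three prices. Along two
different sequences of horizons, the supply in the first twentieth of the
horizon is asymptotically a Brownian motion. Both the drifts and the
variances differ between the sequences. One class of requests is almost
always accepted along the first sequence and almost always rejected along
the second. Theorem \ref{undec} shows that the distributions which do have
a fluid limit cannot be singled out by any computable criterion.

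The mechanism is arithmetic. If most requests have size $N$, then $V_n(d)$
is, to high accuracy, an affine function plus a function of $d$ modulo
$N$. This last function flattens exponentially fast, but its shape settles
the decisions on the other sizes offered at the marginal price. We arrange
for three components of it to overtake one another cyclically, for
geometrically growing lengths of time. The examples are therefore special
in two respects. Many sizes share one unit price, and openness refers to
the probabilities only. Also, the classes whose treatment oscillates are
rare, so the two drifts are close. The value function itself stays within
a constant of an affine function in the region we use.

Several ideas come from elsewhere. Reducing a knapsack problem to a finite
group goes back to Gomory \cite{gomory}. Cyclic competition of three
species is due to May and Leonard \cite{ml}, the divergence of its time
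averages is studied in \cite{gaun}, and Guckenheimer and Holmes \cite{gh}
showed that symmetry makes such cycles survive perturbation. Counter
machines \cite{minsky} are used to prove undecidability for fluid models
of queues in \cite{gk}, and computation by piecewise linear networks
appears in \cite{ss}. Complexity and decidability questions for value
iteration in general Markov decision processes are studied in
\cite{balaji,vw}. There the transitions can be chosen state by state,
whereas here every state sees the same requests.

Sec.~\ref{sec:conv} reduces (\ref{dp}) to a recursion on a cyclic group.
Sec.~\ref{sec:fail} constructs the cycle, and Sec.~\ref{sec:undec} proves
undecidability. Sec.~\ref{sec:multi} treats several resources.

\section{Convergence Results}\label{sec:conv}

Let $G=\Z_N$. For $v:G\to\mathbb R$ put $\Delta_kv(g)=v(g+k)-v(g)$ and
$\|v\|=\max v-\min v$. We write $a^\pm=\max(\pm a,0)$. A \emph{field} is a
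map
\[
F(v)=\sum_{k\ne0}\big[\alpha_k\Delta_kv+\beta_k(\Delta_kv)^+\big].
\]
It is \emph{admissible} if all $\beta_k\ge0$; the $\alpha_k$ may have
either sign. We consider functions modulo constants. Every convolution
operator, including the identity, is then a field with $\beta=0$.

A \emph{$\delta$-orbit} of $F$ from $u^*$ is a sequence $u(t)$,
$t=0,h,2h,\dots$, with $0<h\le\delta$, such that
\[
\|u(0)-u^*\|\le\delta,\qquad \dot u=F(u)+e,\qquad
\|e(t)\|\le\delta e^{-t/\delta}.
\]
Throughout, $\dot u(t)$ means $(u(t+h)-u(t))/h$. We say that $u(t)$
\emph{displays} a strict total order $\succ$ on $G$ if
$u(t)(g)-u(t)(g')\ge\delta e^{-t/\delta}$ whenever $g\succ g'$.

Fix an admissible $F$, an element $k^*$ with $\beta^*:=\beta_{k^*}>0$, and
an integer $K\ge N+2N\max|\alpha_k|$. We use the following requests.
\begin{itemize}
\item \emph{Standard} requests have size $N$. They arrive with probability
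$0.8$ at price $1$ and with probability $0.1$ at price $2$.
\item For each $g\ne0$ there is a \emph{discount} request of size
$q_g\equiv g \pmod N$, price $1-\iota$ and probability $p_0/(2N)$.
\item For each $k\ne0$ there are \emph{rare} requests of size
$\equiv-k\pmod N$. They arrive with probability $\varepsilon(\alpha_k+K/N)$
at price $2$ and $\varepsilon\beta_k$ at price $1$. Their sizes are less
than $N$, except that the \emph{marked} request, with price $1$ and
$k=k^*$, has size $L\in[K^2,K^2+N)$.
\end{itemize}
Otherwise nobody arrives. We choose the sizes first, then $p_0$, then
$\varepsilon$. We always take $\varepsilon L\le1$, the total probability of
nonstandard requests at most $p_0\le0.01$, and their contribution to
$\ex Q$ below $N/2000$.

Call $x=d/(Nn)$ the \emph{level} of $(n,d)$, and call the state
\emph{interior} if $0.115\le x\le0.885$. The advantage of accepting a
standard request at price $1$ is
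\[
w_n(d)=N+V_n(d-N)-V_n(d).
\]
Put $I(x|p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ and $c=10^{-4}$.

\begin{lem}\label{crude}
Given the sizes, there is $n_1$ such that for all small $p_0$, all
$n\ge n_1$ and all levels $x\in[0.11,0.89]$,
\[
w_n^+\le e^{-n(I(x|0.9)-c)},\qquad w_n^-\le e^{-n(I(x|0.1)-c)}.
\]
In particular $|w_n|\le e^{-cn}$. Moreover $w_n\ge e^{-1.62n}$ if
$x\ge0.87$, and $w_n\le-e^{-1.62n}$ if $x\le0.13$. These bounds are uniform
in $\varepsilon$ and under small changes of the probabilities.
\end{lem}

\noindent{\bf Proof} Among $n$ requests, let $X'$ be the number of
standard ones, $X$ the number of standard ones at price $2$, and $S$ the
total size of the others. Then $\pr[X=X']=5^{-n}$.

A seller with $d$ units can copy the optimal seller with $d-N$ units, and
also take the first standard request that the latter refuses. If $NX'>d$
this gains at least $N$, and it gains $2N$ if in addition $X=X'$.

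A seller with $d-N$ units can copy the optimal seller with $d$ units for
as long as this is feasible, except that she skips the first standard
request the latter accepts at price $1$. If $NX+S\le d-N$, copying never
fails. She then loses at most $N$, and nothing if $X=X'$. In any case she
loses at most $2d$. Hence
\[
N5^{-n}-(2d+N)\pr[NX+S>d-N]\le w_n(d)\le2N\pr[NX'\le d]-N5^{-n}.
\]
For any $\gamma>0$, a small enough $p_0$ gives
$\pr[S>\gamma n]\le e^{-3n}$. Now use Chernoff's bound for $X$ and $X'$,
together with $I(x|p)\ge2(x-p)^2$ and
\[
\log5<1.61,\qquad I(0.87|0.1)=I(0.13|0.9)>1.63.
\]
All the comparisons of exponents are strict, which gives the uniformity.
$\Box$

\medskip
The \emph{rule of} an order $\succ$ accepts all requests at price $2$,
rejects all discount requests, and accepts a rare request of size $q$ at
price $1$ exactly when $d-q\succ d$ in $G$. It says nothing about standard
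requests at price $1$. Call $u^*$ \emph{attainable} if
$\kappa^*=u^*(0)-u^*$ is subadditive on $G$. This forces $\kappa^*\ge0$.

\begin{lem}\label{reduce}
Let $u^*$ be attainable and $\delta>0$. We can choose $q_g$ and $\iota$,
then an arbitrarily small $p_0$, then $\varepsilon$ and $n_0$, so that
there is a $\delta$-orbit $u$ of $F$ from $u^*$ with the following
property. For all large $n$, if $u((n-n_0)h)$ displays $\succ$, then the
optimal policy follows the rule of $\succ$ at every interior state $(n,d)$.

The same holds for all nearby distributions with the same support, with
$F$ replaced by the field read off from their rare probabilities.
\end{lem}

\noindent{\bf Proof} For a large integer $H$, choose $q_g\equiv g$ with
$|q_g/H-\kappa^*(g)-\delta/4|\le\delta/16$ for $g\neq0$, and put $q_0=0$.
Take $0<\iota\le1/(4\max q_g)$ and $\kappa(g)=\iota q_g$. Then $\kappa$ is
subadditive, $0<\kappa(g)\le1/4$ for $g\ne0$, and
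$\|u^*+\kappa/(\iota H)\|\le\delta/2$.

Put $U_n(d)=V_n(d)-d-n\ex[Q(P-1)^+]$. Then $U_{n+1}=\calb U_n$, where
\[
\calb v(d)=\ex\max\{v(d)-Q(P-1)^+,\;v(d-Q)-Q(1-P)^+\}.
\]
The operator $\calb$ also acts on functions on $G$. It is monotone and
commutes with adding constants, so it is nonexpansive in the maximum norm
and in $\|\cdot\|$. Define $v_n(g)=U_n(N\lfloor n/2\rfloor+g)$ for
$0\le g<N$. By Lemma \ref{crude}, for large $n$ and levels in
$[0.11,0.89]$,
\begin{equation}\label{periodic}
|U_n(d)-v_n(d\bmod N)|\le ne^{-cn},\qquad
\|v_{n+1}-\calb v_n\|\le2ne^{-cn}.
\end{equation}

Fix a small $\tau>0$. Take $n_2$ so large that (\ref{periodic}) applies
from $n_2$ on, with errors that sum to at most $\tau/4$. If only standard
requests arrive, then $v_{n_2}(g)=-g$ up to a constant. So for small $p_0$,
$v_{n_2}$ is within $\tau/4$ of $g\mapsto-g$. When $\varepsilon=0$, the
iterates of $\calb$ on this function converge to $-\kappa$. Indeed,
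$-\kappa$ lies above it and is a fixed point by subadditivity. The matching
lower bound comes from waiting for the discount request of size $q_g$.
Hence there is $n_3$ such that $\|v_{n_3}+\kappa\|\le\tau$ for all small
$\varepsilon$.

From $n_3$ on we have $\|v_n\|\le1/2$, so the maximum in $\calb v_n$ accepts
all requests at price $2$. These requests and the empty periods move the
residue by each element of $G$ with probability at least
$\varepsilon K/(2N)$. Put $\omega_g(v)=\max\Delta_{-g}v$. The map associated
with any one request does not increase $\omega_g$, and a uniform move
reduces it to zero. Therefore
$\omega_g(\calb v_n)\le(1-\varepsilon K/2)\omega_g(v_n)$.

Let $n_0=n_3+\lceil\sqrt\tau/\varepsilon\rceil$. Since
$\|\calb(-\kappa)+\kappa\|=O(\varepsilon)$, we have
$\|v_{n_0}+\kappa\|=O(\sqrt\tau)$. If $\tau$ is small, this is less than
$\iota H\delta/2$, and also
\begin{equation}\label{nodiscount}
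\omega_g(v_n)\le(\kappa(g)+\tau)e^{-K\sqrt\tau/2}+\tau<\kappa(g)
\qquad(n\ge n_0,\ g\ne0).
\end{equation}
So from $n_0$ on the maximum rejects all discount requests, and
$\calb v_n=(1-\varepsilon K)v_n+\varepsilon F(v_n)$ modulo constants. Set
\[
h=\frac{\varepsilon}{1-\varepsilon K},\qquad
u(jh)=\frac{v_{n_0+j}}{\iota H(1-\varepsilon K)^j}.
\]
Then $\dot u=F(u)+e$, where, with $n=n_0+j$,
\[
\|e(jh)\|\le\frac{2ne^{-cn}}{\iota H\varepsilon(1-\varepsilon K)^j}.
\]
As $n_0\ge\sqrt\tau/\varepsilon$, this is a $\delta$-orbit for small
$\varepsilon$. A displayed order gives gaps in $v_n$ of at least
$\iota H\delta e^{-O(\varepsilon)n}$, which eventually exceed the error in
(\ref{periodic}). Together with $\|v_n\|\le1/2$ and (\ref{nodiscount}),
this proves that the stated decisions are strictly optimal.

For a nearby distribution keep $K,\varepsilon,n_3,n_0$. The bounds
(\ref{periodic}) are uniform, and $v_{n_3}$ and $v_{n_0}$ depend
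continuously on the probabilities, so the same argument applies. $\Box$

\medskip
Since $\calb0=0$, (\ref{periodic}) also shows that $U_n$ is bounded at
interior states. Thus $V_n(d)$ is within a constant of an affine function
there.

We next see how an order affects the supply. Let $f(\succ)$ be the
fraction of $g\in G$ with $g+k^*\succ g$. From now on
\begin{equation}\label{capacity}
W=\lfloor0.88NT\rfloor.
\end{equation}

\begin{lem}\label{clt}
Let $0<\zeta<0.95$. Suppose that, for $T$ in an unbounded set $\calt$, the
optimal policy follows the rule of $\succ$ at all interior states with
$\zeta T\le n\le T$. As $T\to\infty$ in $\calt$, the state stays interior
during these periods with probability tending to one. The accepted share
of marked requests in these periods converges in probability to a number
$f(\succ)+O(1/K)$. Furthermore,
\begin{equation}\label{fclt}
\frac{Y_T(\lfloor sT\rfloor)-\mu sT}{\sqrt T}\Longrightarrow\sigma B(s),
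\qquad0\le s\le\tfrac1{20},
\end{equation}
where $B$ is standard Brownian motion and
\[
\mu=\mu_0+\varepsilon\beta^*L\big(f(\succ)+O(1/K)\big),\qquad
\sigma^2=\sigma_0^2+\varepsilon\beta^*L^2\big(f(\succ)+O(1/K)\big).
\]
Here $\mu_0$ and $\sigma_0$ do not depend on $\succ$. The implied constants
depend only on $N$ and, locally uniformly, on $F$.
\end{lem}

\noindent{\bf Proof} By Lemma \ref{crude}, the mean supply per period lies
in $[0.899N,0.901N]$ at interior levels above $0.87$, and is at most
$0.101N$ at interior levels below $0.13$. To leave the interior while
$n\ge\zeta T$, the process must therefore make a martingale deviation of
order $T$. The same is needed to fall below level $0.87$ in the first
$T/20$ periods, since $(0.88-0.901/20)/0.95>0.87$. Both probabilities tend
to zero.

Under the rule of $\succ$, the residue of $d$ is a Markov chain which is
unaffected by standard requests. Its kernel dominates $\varepsilon K/2$
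times the uniform law. It also differs by $O(\varepsilon)$ from a
translation invariant kernel. Its stationary law is therefore within
$O(1/K)$ of uniform. This gives the accepted share. It also gives the
stationary mean supply $\mu$ when all standard requests are accepted,
because the unmarked rare requests at price $1$ contribute only
$O(\varepsilon)$.

Let $Z$ be the supply in one period. Its conditional mean given the
residue $g$ varies by $O(\varepsilon L)$. So the Poisson equation
$\ex_g[Z+\psi(g-Z)-\psi(g)]=\mu$ has a solution with $\|\psi\|=O(L/K)$.
The martingale functional central limit theorem gives (\ref{fclt}), with
$\sigma^2$ the stationary variance of $Z+\psi(g-Z)-\psi(g)$. This variable
equals $N$ on standard requests and $L(1+O(1/K))$ on accepted marked
requests. It is $O(L/K)$ on the other rare requests, which have total
probability $O(\varepsilon K)$, and it is zero otherwise. Finally, the rare
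requests change $\mu^2$ by $O(\varepsilon L)$. The formula for $\sigma^2$
follows. $\Box$

\section{Failure of the First and Second Order Approximations}
\label{sec:fail}

We now need a field whose orbits keep changing their order. The building
block is a field that holds one profile in place.

\begin{lem}\label{profile}
Let $\succ$ be a strict total order on $\Z_p$ with $0$ on top, and let
$\operatorname{rk}(g)$ be the number of elements above $g$. Let $B_k>0$ for
$k\ne0$. For small $\eta>0$ put
$\varphi=\one_{\{0\}}-\eta\operatorname{rk}$. There is a field with
$\beta_k=B_k$ which, on the functions ordered by $\succ$, is a linear map
$M$ with the following properties modulo constants: $M\varphi=0$, the
eigenvalue $0$ is simple, and all other eigenvalues have negative real
part. The left null vector $\ell$, with $\sum_g\ell(g)=0$ and
$\sum_g\ell(g)\varphi(g)=1$, tends as $\eta\to0$ to the solution of
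\begin{equation}\label{left}
\ell^0(0)=1,\qquad
\ell^0(g)\sum_{g'\succ g}B_{g'-g}=-\sum_{g'\succ g}B_{g-g'}\ell^0(g').
\end{equation}
The field is rational if $\eta$ and the $B_k$ are.
\end{lem}

\noindent{\bf Proof} On ordered functions, the map
$v\mapsto\sum_kB_k[(\Delta_kv)^+-\Delta_kv-v]$ is a triangular matrix
$M^0$. Its $(g,g')$ entry is $-B_{g'-g}$ for $g\succ g'$, and its diagonal
entry at $g$ is $-\sum_{g'\succ g}B_{g'-g}$. Hence $0$ is a simple
eigenvalue, with right eigenvector $\one_{\{0\}}$ and left eigenvector
$\ell^0$. The other eigenvalues are negative, and one of them belongs to
the constants.

Convolution with $\varphi$ is close to the identity, hence invertible. So
there is a convolution operator $C_\eta=O(\eta)$ with
$C_\eta\varphi=-M^0\varphi$. Add $C_\eta$ to the map, and use continuity of
the spectrum and of simple eigenvectors. $\Box$

\begin{lem}\label{cycle}
Let $p_1,p_2,p_3\ge5$ be distinct primes, let
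$G=\Z_{p_1}\times\Z_{p_2}\times\Z_{p_3}$, and let $A\ge8$. Order each
factor by
\[
0\succ1\succ-1\succ2\succ3\succ\dots\succ p_i-2.
\]
Let $\succ_i$ be the lexicographic order in $(g_i,g_{i+1},g_{i-1})$, with
indices modulo $3$. There are an admissible field $F$ with
$\beta_{(-1,1,0)}>0$, an attainable $u^*$ and $\delta>0$ with the following
property. For every field with coefficients within $\delta$ of those of
$F$, and every $\delta$-orbit of it from $u^*$, there are $D_j\to\infty$
such that, for large $j$, the orbit displays $\succ_{j\bmod3}$ throughout
$[3D_j,AD_j/2]$.
\end{lem}

\noindent{\bf Proof} \emph{The field.} Apply Lemma \ref{profile} to each
factor, with $B_1=3$ and all other $B_k=1$. This gives
$F_i,M_i,\varphi_i,\ell_i$. We let $F_i$ and $M_i$ act on functions on $G$
through the coordinate $g_i$. By (\ref{left}), $\ell_i^0(1)=-3$ and
$\ell_i^0(-1)=1/2$. The mean of $1+\ell_i^0(-k)$ is therefore $-1/4$ for
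$k$ uniform on $\{\pm1\}$. It is $(p_i-2)/(p_i-1)\ge3/4$ for $k$ uniform on
$\Z_{p_i}\setminus\{0\}$. Mixing these two laws, we obtain symmetric laws
$\nu_i$ and $\nu_i'$ under which the mean is $1/2$ and $-1/(2A)$,
respectively. Define
\[
\Psi(v)=4A\sum_{i=1}^3\ex_{k\sim\nu_i,\;k'\sim\nu'_{i+1}}
\big[(\Delta_{k+k'}v)^+-(\Delta_kv)^+-(\Delta_{k'}v)^+\big],
\]
where $k$ and $k'$ are independent and lie in factors $i$ and $i+1$. Let
$\Pi$ project onto the characters that involve at least two factors. Put
\[
F=R(F_1+F_2+F_3-\Gamma\Pi)+\Psi.
\]
This field is admissible for $R\ge8A$, and $\beta_{(-1,1,0)}>0$. Put
$u^*=\varphi_1+e^{-D_1}\varphi_2+\varphi_3$. We take
$\eta\le1/(10\max p_i)$. Then $\varphi_i(0)-\varphi_i$ takes values in
$[1,1.1]$ away from $0$, so it is subadditive and $u^*$ is attainable.

We first fix a small tolerance $\gamma$, depending on $A$ and the primes.
Then we choose $\eta$ small, $\Gamma$ large, $R$ large, $D_1$ large and
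$\delta$ small, in that order.

\medskip
\emph{Three amplitudes.} Let $\|v\|_i$ be the maximum of $|\Delta_kv|$ over
$G$ and over $k$ in factor $i$. This is a norm on the quotient $E_i$ by the
functions that do not depend on $g_i$. A field $\Phi$ commutes with
translations. So if its coefficients have absolute sum $S$, then
\begin{equation}\label{protect}
\|\Phi(v)\|_i\le2S\|v\|_i.
\end{equation}
This inequality keeps a very small component from being swamped by errors
in the large ones.

The linear map $M=M_1+M_2+M_3-\Gamma\Pi$ acts on $E_i$. Split $E_i$ into
the functions of $g_i$ alone and the range of $\Pi$. Then $M$ is block
triangular, with diagonal blocks $M_i$ and $-\Gamma+O(1)$ and an
off-diagonal block $O(1)$. For large $\Gamma$ it has the simple null vector
$\varphi_i$, and its other eigenvalues have negative real part. Its left
null vector is a functional
\[
a_i(v)=\ell_i(\bar v_i)+O(\|v\|_i/\Gamma),\qquad a_i(\varphi_i)=1,
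\]
where $\bar v_i$ is the average of $v$ over the other two coordinates.

Along an orbit, write $u=a_i\varphi_i+z_i$ in $E_i$, with $a_i=a_i(u)$. As
long as $\|z_i\|_i<\eta a_i$ for all $i$, each $F_i$ acts as $M_i$. Choose a
norm on the kernel of the functional $a_i$ in which $|(I+tM)z|\le(1-c't)|z|$
for small $t>0$, where $c'>0$. By (\ref{protect}),
\[
|\dot a_i|\le C(a_i+|z_i|+\|e\|),\qquad
|z_i(t+h)|\le(1-c'Rh)|z_i|+Ch(a_i+|z_i|+\|e\|),
\]
with $C$ independent of $R$, $D_1$ and $\delta$. Induction on $t$ now gives
\begin{equation}\label{cone}
a_i(t)\ge a_i(0)e^{-C't},\qquad\|z_i(t)\|_i\le C'a_i(t)/R
\qquad\text{for all }t.
\end{equation}
In this induction, the first bound makes $\|e\|/a_i$ uniformly as small as
we please.

Put $u^\circ=\sum_ja_j\varphi_j$. We claim that, for every jump $k$
occurring in $\Psi$,
\begin{equation}\label{replace}
\|(\Delta_ku)^+-(\Delta_ku^\circ)^+\|_i=O(a_i/R),
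\end{equation}
with a constant that may depend on $\eta$ and $\Gamma$. If $k_i=0$, subtract
$a_i\varphi_i$ from $u$ and $u^\circ$ and use (\ref{protect}). If $k$ lies
in factor $i$, use (\ref{cone}). Suppose that $k$ involves factors $i$ and
$j$. Then $|\Delta_k(u-u^\circ)|=O((a_i+a_j)/R)$, which suffices if
$a_j\le8a_i/\eta$. Otherwise both $\Delta_ku$ and $\Delta_ku^\circ$ have the
sign of $\Delta_k\varphi_j$. The difference in (\ref{replace}) is then
$\one\{\Delta_k\varphi_j>0\}\Delta_k(u-u^\circ)$. The indicator does not
depend on $g_i$, so (\ref{cone}) again proves the claim.

It remains to evaluate $\Psi(u^\circ)$. For a term involving factors $i$
and $j$, let $X$ and $Y$ be the increments of $\varphi_i$ and $\varphi_j$.
Then
\[
(a_iX+a_jY)^+-a_iX^+-a_jY^+=-\min(a_i|X|,a_j|Y|)\one\{XY<0\}.
\]
With $g_j$ uniform and a symmetric jump, $Y$ has a symmetric law. Averaging
over $Y$ gives $-\frac12\ex\min(a_i|X|,a_j|Y|)$. For a jump $k$ in factor
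$i$ we have $|X|=\one\{g_i\in\{0,-k\}\}+O(\eta)$. Applying $\ell_i$ thus gives
\[
-\tfrac12\big(1+\ell_i^0(-k)\big)\,a_i\,\ex\min\big(1,|Y|a_j/a_i\big)
+o(1)a_i\qquad(\eta\to0).
\]
By the choice of $\nu_i$ and $\nu_i'$, we conclude that $\log a_i$ changes
at the rate
\begin{equation}\label{rps}
m_i(a_{i-1}/a_i)-A\,m_i'(a_{i+1}/a_i),
\end{equation}
up to an error of at most $\gamma$. By (\ref{protect}), this error also
absorbs the perturbation of the coefficients. Each of $m_i$ and $m_i'$ has
the form $m(x)=\ex\min(1,x|Y|)$. Such a function is nondecreasing, and
\[
m(x)\le2x,\qquad m(x)=1\ \ (x\ge1/\eta),\qquad
\frac2{\max p_i}\le m(1)\le\frac12.
\]

\medskip
\emph{The cycle.} Call two amplitudes \emph{close} if their logarithms
differ by at most a large constant, depending on $A,\eta,\gamma$. When no
two are close, $\log a_i$ changes at a rate within $3\gamma$ of
$\one\{a_{i-1}>a_i\}-A\one\{a_{i+1}>a_i\}$.

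A stage begins when $a_i$ reaches $a_{i-1}$ while $\log a_{i+1}$ is lower by
a large amount $D$. This is the situation at time $0$, with $i=1$, up to a
negligible error. The stage runs as follows.
\begin{enumerate}
\item While $a_i$ and $a_{i-1}$ are close, $\log(a_i/a_{i-1})$ grows at a
rate of at least $2/\max p_i-4\gamma>0$, because one of their two ratios is
at least $1$. They separate in bounded time.
\item The rates of $\log a_i,\log a_{i-1},\log a_{i+1}$ are then about
$0,-A,1-A$. After a time of about $D$, the last two meet, about $AD$ below
the first.
\item While they are close, $\log(a_{i+1}/a_{i-1})$ grows at a rate of at
least
\[
1-m_{i-1}(a_{i+1}/a_{i-1})+A\big(1-m'_{i+1}(a_{i-1}/a_{i+1})\big)-2\gamma
\ge\tfrac12-2\gamma.
\]
So they cross in bounded time.
\item The three rates are then about $0,1-A,1$. After a time of about $AD$,
$a_{i+1}$ comes close to $a_i$, and it reaches $a_i$ in bounded time, as in
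the first item. By then $\log a_{i-1}$ is lower by about $AD+(A-1)AD=A^2D$.
\end{enumerate}
The next stage now begins, with $i+1$ in place of $i$. All these times and
distances are accurate to $O(\gamma D)+O(1)$, where the first constant
depends only on $A$.

Let $D_j$ be the value of $D$ in stage $j$. For small $\gamma$ and large
$D_1$, that stage lasts between $AD_j$ and $2AD_j$, and
$D_{j+1}\ge A^2D_j/2$. The earlier stages therefore last at most $D_j$ in
total. So $[3D_j,AD_j/2]$ lies inside the fourth part of stage $j$, and on
it both $a_i/a_{i+1}$ and $a_{i+1}/a_{i-1}$ tend to infinity with $j$. By
(\ref{cone}), the orbit displays $\succ_i$ there. $\Box$

\begin{thm}\label{main}
For every $\zeta\in(0,1/2)$ there are an integer $N$, a finite set of
price-size pairs with three prices, and a nonempty open set of
distributions on it, each of which has the following property when
$W=\lfloor0.88NT\rfloor$. There are two sets of horizons $\calt_1,\calt_2$,
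each containing all integers in $[T,2T]$ for arbitrarily large $T$, such
that:
\begin{enumerate}
\item[(i)] The limit (\ref{fclt}) holds along $\calt_i$ with constants
$\mu_i,\sigma_i$, where $\mu_1>\mu_2$ and $\sigma_1>\sigma_2$.
\item[(ii)] With probability tending to one, the share of the marked
requests accepted over the whole horizon is above $1-\zeta$ along
$\calt_1$ and below $\zeta$ along $\calt_2$.
\end{enumerate}
In particular there is no fluid limit, and there are no constants $b_T$ for
which $(Y_T(\lfloor T/20\rfloor)-b_T)/\sqrt T$ converges in distribution.
\end{thm}

\noindent{\bf Proof} Use Lemma \ref{cycle} with $p_i>8/\zeta$ and
$A>48/\zeta$. The group is cyclic of order $N=p_1p_2p_3$. Mark
$k^*=(-1,1,0)$, so that
\[
f(\succ_1)=1-2/p_1,\qquad f(\succ_2)=2/p_2.
\]
Take $K$ so large that the terms $O(1/K)$ in Lemma \ref{clt} are less than
$\zeta/4$ in modulus. Lemma \ref{reduce} supplies the open set of
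distributions.

Let $\calt_i$ consist of the integers in $[AD_j/(4h),AD_j/(2h)]$ for large
$j\equiv i\pmod3$. For $T\in\calt_i$, the rule of $\succ_i$ is followed at
interior states with $\zeta T/4\le n\le T$. Lemma \ref{clt} gives (i). It
also gives (ii), since the remaining periods carry a share $\zeta/4+o(1)$
of the marked requests. Finally, a limit under any centering would have to
be normal with variance $\sigma_1^2/20$, and also with variance
$\sigma_2^2/20$. $\Box$

\medskip
\noindent{\bf Remark:} Both $\calt_1$ and $\calt_2$ meet every infinite
arithmetic progression infinitely often. Convergence therefore also fails
under the scaling of \cite{lu}, with horizon $25n$ and capacity $22Nn$.

\section{Undecidability of the Fluid Limit}\label{sec:undec}

A two-counter machine is a finite program acting on two nonnegative
integers $c_1,c_2$, both initially zero. An instruction increments a
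counter, decrements a positive counter, branches on whether a counter is
zero, or halts. Whether such a machine halts is undecidable \cite{minsky}.
We first run the machine on a system
\begin{equation}\label{net}
\dot y=Jy+y^+,\qquad y\in\mathbb R^m,
\end{equation}
and then place this system inside a field. Orbits of (\ref{net}) are
defined as before, using the maximum norm. We say that $y$ \emph{shows} its
vector of signs if all $|y_i|\ge1/4$.

\begin{lem}\label{machine}
From a two-counter machine one can compute rational $J$, $y^*$ and
$\delta>0$ such that:
\begin{enumerate}
\item[(i)] In each row of $J$, the nonzero off-diagonal entries lie on one
side of the diagonal.
\item[(ii)] Zero is a simple eigenvalue of $J$ with a positive eigenvector,
and the other eigenvalues are negative.
\item[(iii)] Every $\delta$-orbit from $y^*$ is bounded by a computable
constant. If the machine halts, the orbit eventually shows one fixed sign
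vector. Otherwise there are two sign vectors with different numbers of
positive entries, each shown throughout $[t,1.1t]$ for arbitrarily large
$t$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof} \emph{Fluid queues.} Consider a finite automaton that
controls some queues. In each state, each queue either fills at rate
$\varrho$, or drains at rate $1$ and stays at zero once empty. Some draining
queues are \emph{watched}. When a watched queue $q$ empties, the automaton
makes a prescribed transition $s\to_qs'$. The number $\varrho\ge1$ is common
to all queues and close to $1$. Put $\lambda=1+\varrho$.

One round executes one instruction. At its start, queues $A_{i,0}$,
$i=0,1,2$, hold amounts
\[
a_0,\qquad a_1=\tfrac34\lambda^{-c_1}a_0,\qquad
a_2=\tfrac58\lambda^{-c_2}a_0,
\]
and all other queues are empty. Put $k_0=2$. For $i=1,2$, let $2-k_i$ be the
change to be made in $c_i$. Queues drain unless stated otherwise, and a
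nonempty draining queue is watched. The round has two phases.

In the first phase, for $1\le j\le k_i$, queue $A_{i,j}$ fills from the
start until $A_{i,j-1}$ empties. It therefore empties at time
$\lambda^ja_i$. Queue $B_0$ fills throughout, and $B_1,B_2$ fill from the
times at which $A_{1,k_1},A_{2,k_2}$ empty. The phase ends when $A_{0,2}$
empties, which is the last of these events. Note that $c_i=0$ exactly when
$A_{0,0}$ empties before $A_{i,1}$, so the automaton can branch.

In the second phase the $B_i$ drain. Queue $A_{0,0}$ fills throughout, and
$A_{1,0},A_{2,0}$ fill from the times at which $B_1,B_2$ empty. The phase
ends when $B_0$ empties. The new amounts are
$a_i'=\varrho^2\lambda^{k_i}a_i$, which encode the new counters.

In the halting state all queues fill. We let the state also record the
parity of the round and the number of transitions modulo $3$. The latter
excludes cycles of length one or two.

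Because of the factors $3/4$ and $5/8$, events are at least $\min a_i/10$
apart, even if the $a_i$ have relative errors of one percent. So the scheme
tolerates a bounded delay and bounded errors in the queue lengths at each
event. Indeed, we then have $a_i'=\varrho^2\lambda^{k_i}a_i+O(1)$ with
multipliers at least $2$, and the relative errors have a small sum if the
initial amounts are large.

A round lasts about $8a_0$, and $a_0$ grows by a factor of about $4$. The
second phase thus begins by time $6.8a_0$, and its first state lasts at
least $0.9a_0$. In every round the automaton therefore stays in one state
throughout an interval $[t,1.12t]$.

\medskip
\emph{The equations.} Take a variable $z_s$ for each state and $r_q$ for
each queue. Put
\begin{align*}
\lo(z)&=(10z-2)^+-(10z-3)^+,\qquad \hi(z)=(10z-7)^+-(10z-8)^+,\\
f_s&=\lo\Big(\lo(z_s)+\sum_{s'\to_qs}\big(2\lo(z_{s'})+2\lo(r_q)-3\big)^+
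-2\sum_{s\to_qs'}\hi(z_{s'})\Big),\\
g_q&=2\sum_{s:\,q\text{ drains in }s}\hi(z_s)-1.
\end{align*}
Call each occurrence of $(\cdot)^+$ a \emph{gate}, and replace its value by a
new variable $o$. The argument $l$ of a gate is an affine function of $z$,
$r$ and the outputs of earlier gates, and its constant term is negative.
Multiply all constant terms by a variable $\theta$ with $\dot\theta=0$. For
a large $\Gamma$, use the equations
\begin{align*}
\dot z_s&=f_s-z_s,\\
\dot\xi&=\Gamma(l-\xi),&
\dot o&=\Gamma\big((\xi+o/\Gamma)^+-o\big)&&\text{for each gate},\\
\dot\chi_q&=\Gamma(g_q-\chi_q)+\chi_q^+,&
\dot r_q&=\chi_q^+-(\chi_q-r_q)^+-r_q/2&&\text{for each queue}.
\end{align*}
Add \emph{output} variables, more numerous than all the others together.
They obey the equation of $\chi_q$, with the sum in $g_q$ taken over the
states of even rounds.

The coordinates of $y$ are, first, all the $z_s-2\theta$, and next $-\theta$.
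They are followed, in order of dependence, by the pairs
$(\xi-C\theta,\ \xi+o/\Gamma)$, the pairs $(\chi_q,\ \chi_q-r_q)$ and the
outputs. Here $C$ is a large constant, independent of $\Gamma$. The
coordinates $y'=\xi+o/\Gamma$ and $y''=\chi_q-r_q$ satisfy
\[
\dot y'=\Gamma(l-y')+(y')^+,\qquad
\dot y''=\Gamma(g_q-\chi_q)+r_q/2+(y'')^+.
\]
So the equations take the form (\ref{net}) as long as $z_s-2\theta$,
$-\theta$ and $\xi-C\theta$ are negative. The rows of the states refer only
to later coordinates, and the other rows only to earlier ones. This is (i).

Deleting the positive parts leaves a system that is triangular in the order
$\theta,o,r,z,\xi,\chi$. Its diagonal is negative except at $\theta$. Its
null vector with $\theta=1$ has $o=r=z=0$ and $\xi,\chi<0$. All coordinates
of $y$ are then negative, which proves (ii).

\medskip
\emph{The equations follow the automaton.} In $y^*$, take $\theta=1$ and let
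$z$ be the indicator of the initial state. Give the three queues $A_{i,0}$
the values $r_q=2^{-8j},2^{-6j},2^{-5j}$ with $j$ large, and the others
$r_q=1$. Put $\xi=l$, $o=l^+$ and $\chi=g$.

Suppose that $|z_s|\le3/2$ and $0<r_q\le8$ up to the current time. By
induction along the gates, all variables are bounded independently of
$\Gamma$, and hence so are $\dot z$ and $\dot r$. A second induction along
the gates gives $\dot l=O(1)$, $\xi=l+O(1/\Gamma)$, $o=l^++O(1/\Gamma)$ and
$\dot o=O(1)$. So for large $\Gamma$ and small $\delta$,
\[
|\dot z_s+z_s-f_s|\le\tfrac1{20},\qquad|\chi_q-g_q|\le\tfrac1{20},
\]
where $f_s$ and $g_q$ now have their exact values as functions of $(z,r)$.
In particular $z_s\in[-0.1,1.1]$. Also
$\dot r_q=\min(r_q,\chi_q^+)-r_q/2$ up to an error $2\delta e^{-t/\delta}$.
Thus $r_q(t)\ge r_q(0)e^{-t}$, and these errors change $\log r_q$ by at most
$1$ in total.

Define the length of queue $q$ as $h\log^+(1/(5r_q))/\log(1+h/2)$. Say that
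the system \emph{rests at} $s$ if $z_s\ge0.9$ and all other $z_{s'}\le0.1$.
During a rest, the queues drain at rate $1$ or fill at rate
$\varrho=-\log(1-h/2)/\log(1+h/2)$, as $s$ prescribes. An empty queue starts
to fill after a bounded delay. The rest persists while all watched queues
have $r_q\le0.2$, because $f$ is then the indicator of $s$.

Now let a watched $r_q$ reach $0.2$, where $s\to_qs'$. By the separation of
events, the other queues watched in $s$, and all those watched in $s'$, are
long. In bounded time $r_q$ passes $0.3$, and then $f_{s'}=1$. Until
$z_{s'}=0.7$, no other $f$ and no $g$ changes. From $z_{s'}\ge0.3$ on,
$f_{s'}=1$ holds regardless of $z_s$ and $r_q$. Once $z_{s'}\ge0.8$ we have
$f_s=0$. So the system rests at $s'$ after a bounded time. At most two of
the $z$ exceed $0.1$ meanwhile, so every $g\le3$ and every $r<7$. This
closes the induction on time, and the automaton is followed with bounded
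errors at each event.

Except for a bounded time at either end of a rest, each $r_q$ is at most
$0.1$ or lies in $[1.5,2.5]$. The exact gate arguments then have modulus at
least $1$, and $|\chi_q|,|\chi_q-r_q|\ge0.4$. So $y$ shows a sign vector
determined by the state. The outputs are positive in even rounds and
negative in odd rounds, and they outnumber the other coordinates. As there
are finitely many states, (iii) follows. $\Box$

\begin{lem}\label{embed}
From $J,y^*,\delta$ as in Lemma \ref{machine} one can compute a cyclic group
$G$, a rational admissible field, an element $k^*$ with $\beta_{k^*}>0$, an
attainable $u^*$ and $\delta'>0$ with the following property. A fixed linear
map takes every $\delta'$-orbit $u$ from $u^*$ to a $\delta$-orbit of
(\ref{net}) from $y^*$. Whenever the latter shows a sign vector, $u$ displays
an order $\succ$ determined by that vector, and $f(\succ)=2/3-j/N$, where $j$
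is the number of positive signs.
\end{lem}

\noindent{\bf Proof} \emph{The sites.} Take $M>10^{m+2}$ prime to $3$,
$G=\Z_M\times\Z_3$ and $k^*=(0,1)$. Coordinate $i$ of (\ref{net}) will sit at
the site $a_i=10^i\in\Z_M$. Sums of at most four terms $\pm a_i$ coincide in
$\Z_M$ only if they have the same coefficients. Put
\[
S=\{a_1,\dots,a_m\},\qquad
U=\{a_l+a_j-a_i:\ j<i,\ J_{ij}\ne0,\ l\ne i\}.
\]
Call the sites outside $\{0\}\cup U\cup S$ \emph{low}. Call a jump $k$
\emph{safe} if all $a_i+k$ are low, and a site $g$ \emph{direct} if $-g$ is
safe. Choose a total order on $\Z_M$ with
\[
0\succ U\succ a_m\succ\dots\succ a_1\succ\text{direct low sites}
\succ\text{other low sites},
\]
and put $\sigma(g,k)=\one\{g+k\succ g\}$. We need three facts.
\begin{enumerate}
\item[(a)] Let $J_{ij}\ne0$, $i\neq j$ and $k=a_j-a_i$. If $j>i$, then
$\sigma(a_l,k)=\one\{l=i\}$. If $j<i$, then $1-\sigma(a_l,k)=\one\{l=i\}$.
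\item[(b)] $\sigma(a_l,-a_i)=\one\{l=i\}$.
\item[(c)] From every site outside $S$ one can climb to $0$ by safe jumps
without visiting $S$.
\end{enumerate}
For (a), note that when $l\ne i$ the site $a_l+a_j-a_i$ determines $i$, and
use Lemma \ref{machine}(i). For (b), $a_l-a_i$ is low when $l\ne i$, since
its coefficients sum to zero. The same reasoning shows that the sites of $U$
are direct. At most $m(m^3+m+1)$ jumps are unsafe. Since $M$ is much larger,
every other low site has a safe jump to a direct low site. This proves (c).

\medskip
\emph{The field.} Let $R$ be large. For $k=a_j-a_i$ as in (a), put
$(\gamma_k,c_k)=(J_{ij},0)$ if $j>i$ and $(-J_{ij},J_{ij})$ if $j<i$. Put
$(\gamma_k,c_k)=(R,0)$ for safe $k$, and $(0,0)$ for all other $k\ne0$. Put
\[
c_0=2R(1+|U|+m),\qquad B_{-a_i}=2R(1+i)-J_{ii},\qquad
B_k=2R\ \text{ otherwise}.
\]
Apply Lemma \ref{profile} to this order and these $B_k$, with
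$\eta\le1/(2M)$. Let $\varphi$ be the profile, and let $C$ be the part
$\sum\alpha_k\Delta_k$ of the resulting field.

For $v$ on $G$, let $b(g)$ be its mean on the fibre $\{g\}\times\Z_3$, and put
\[
s=v-b,\qquad x(g)=v(g,0)-v(g,1),\qquad y(g)=v(g,1)-v(g,2).
\]
With a constant $\lambda'$ chosen below, define the admissible field
\begin{align*}
F(v)={}&\sum_{k\ne0}\sum_{j\in\Z_3}
\Big(\frac{B_k-\gamma_k}3+\gamma_k\one\{j=0\}\Big)(\Delta_{(k,j)}v)^+
+\sum_kc_k\,s(\cdot+(k,0))+Cb+\lambda'b\\
&+\big[2(\Delta_{(0,1)}v)^++(\Delta_{(0,-1)}v)^+-\Delta_{(0,1)}v\big]+2s.
\end{align*}
Suppose that the values of $v$ on different fibres are ordered by $\succ$,
and that $x>|y|$ at every site. On a fibre, the bracket then takes the values
$x$, $x+|y|$ and $x+y+y^+$. The double sum equals
$\sum_k\sigma(g,k)[B_k\Delta_kb+\gamma_ks(\cdot+(k,0))-B_ks]$. Hence
$\dot v=F(v)$ becomes
\begin{equation}\label{split}
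\dot y=\hat Jy+y^+,\qquad\dot x=(\hat J+2)x-|y|,\qquad
\dot b=(\hat M+\lambda')b+O(|x|+|y|),
\end{equation}
where $\hat M$ is the linear map of Lemma \ref{profile} and
\[
\hat Jy(g)=\sum_{k\ne0}\big(c_k+\gamma_k\sigma(g,k)\big)y(g+k)
+\Big(c_0-\sum_{k\ne0}B_k\sigma(g,k)\Big)y(g).
\]
By (a), (b) and $\operatorname{rk}(a_i)=1+|U|+m-i$, we have
$\hat Jy(a_i)=\sum_jJ_{ij}y(a_j)$. So the restriction $y_S$ obeys
(\ref{net}) exactly.

\medskip
\emph{The inequalities persist.} Let $O=\Z_M\setminus S$. The block of
$\hat J$ on $O$ is $c_0+R\,T_0$ plus a matrix bounded independently of $R$,
where $T_0$ is triangular. The off-diagonal entries of $T_0$ are $1$ for
safe upward jumps and $0$ otherwise. Its diagonal entry is $0$ at the site
$0$ and at most $-2\operatorname{rk}(g)$ at $g$. By (c), its null vector,
normalized to be $1$ at $0$, has all other entries in $(0,1/2]$. So for large
$R$ the block has a simple real eigenvalue $\lambda\ge3$ exceeding the real
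parts of the others, with an eigenvector $\rho$ such that
\[
\rho(0)=1,\qquad0<\rho(g)<2/3\quad(g\ne0).
\]
Take an integer $\lambda'\ge\lambda+3$. Let $z>0$ be a null vector of $J$.
Define $u^*$ by
\[
b=\varphi,\quad x_O=\eta_1\rho,\quad y_O=-\eta_2\rho,\quad
x_S=\eta_3z,\quad y_S=\eta_4y^*,
\]
where $\eta_1,\eta_2,\eta_3,\eta_4,\delta'$ are chosen successively, each
much smaller than the one before.

We use the following estimate. Put $E_\mu(t)=(1+h\mu)^{t/h}$. If a matrix $D$
has a simple eigenvalue $\mu\ge1$ exceeding the real parts of the others,
then $(I+hD)^{t/h}=O(E_\mu)$, uniformly for small $h$. Summing a geometric
series shows that a forcing term $O(aE_{\mu-1})$ changes the solution of
$\dot v=Dv$ by $O(aE_\mu)$.

Suppose that, up to the current time, the inequalities assumed for
(\ref{split}) hold and $y_O<0$. Then $y_S/\eta_4$ is an initial segment of a
$\delta$-orbit, so $y_S=O(\eta_4)$. The estimate gives in turn
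\begin{align*}
x_S&=(\eta_3z+O(\eta_4))E_2,&y_O&=(-\eta_2\rho+O(\eta_4))E_\lambda,\\
x_O&=(\eta_1\rho+O(\eta_2))E_{\lambda+2},&b&=(\varphi+O(\eta_1))E_{\lambda'}.
\end{align*}
These bounds imply the same inequalities at the next step, with margins
bounded away from zero. So they hold for all time, and only the signs of
$y_S$ can change the order. The jump $k^*$ is upward from $(g,2)$, downward
from $(g,0)$, and upward from $(g,1)$ exactly when $y(g)<0$. This gives the
formula for $f$.

Finally, we check that $\kappa^*=u^*(0,0)-u^*$ is subadditive. Its nonzero
values on the fibre of $0$ are $\eta_1+O(\eta_2)$. On every other fibre its
values lie in $[0.9,1.6]$ and differ by at most $\frac23\eta_1+O(\eta_2)$.
Subadditivity follows whether two, one or none of the summands lie in the
fibre of $0$. $\Box$

\medskip
For a halting machine we must prove convergence over the whole horizon. This
requires the decisions on standard requests at the intermediate levels.

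\begin{lem}\label{turnpike}
Let $p_0$ be small enough, given the sizes. Suppose that the rule of one
order is followed at all interior states with $n$ large. Then the problem
with capacity (\ref{capacity}) has a fluid limit.
\end{lem}

\noindent{\bf Proof} Let $\calp_1$ and $\calp_0$ be the transition operators
of the stock under this rule when standard requests at price $1$ are always
accepted and always rejected, respectively. All other requests are treated
alike at $d$ and $d-N$. A standard request at price $1$ contributes
$w_n(d-N)^+-w_n(d)^-$ to $w_{n+1}(d)$. So, for large $n$ and levels in
$[0.12,0.88]$,
\begin{equation}\label{twophase}
w_{n+1}=\calp_1w_n^+-\calp_0w_n^-.
\end{equation}

We use the usual exponential tilting for finite Markov chains
\cite[Sec.~3.1]{dz}. Let $Z$ be the supply in one period under $\calp_i$. Let
$e^{\Lambda_i(\theta)}$ and $\psi_{i,\theta}>0$ be the Perron eigenvalue and
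eigenvector of $\psi\mapsto\ex_g[e^{\theta Z/N}\psi(g-Z)]$, and let $I_i$ be
the Legendre transform of $\Lambda_i$. The eigenvalue lies between the
extreme row sums. Hence, as $p_0\to0$, $I_1$ and $I_0$ converge uniformly on
$[0.11,0.89]$ to $I(\cdot|0.9)$ and $I(\cdot|0.1)$, and by convexity so do
their slopes. For small $p_0$, $I_1$ is strictly decreasing and $I_0$ is
strictly increasing there. They cross at a level $x^*$ near $1/2$, with a
common value $I^*$ near $\log(5/3)$.

Let $\theta x-\Lambda_0(\theta)$ be a tangent to $I_0$ at $x^*$. The function
$f_n(d)=\psi_{0,\theta}(d)e^{n\Lambda_0(\theta)-\theta d/N}$ solves
$f_{n+1}=\calp_0f_n$, whereas $w_{n+1}^-\le\calp_0w_n^-$. Near the levels
$0.2$ and $0.8$ the tangent lies below $I(x|0.1)-c$, so Lemma \ref{crude}
gives $w_n^-\le Cf_n$ there. By induction on $n$, this bound holds between
these levels too. With Lemma \ref{crude} for the higher levels, we get
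\begin{equation}\label{wrongsign}
w_n^-\le Ce^{-nI^*}\qquad(x^*\le x\le0.88).
\end{equation}

Positivity now spreads, in the following sense. Suppose that
$w_n^-\le Ce^{-nb}$ on an open interval of levels in $[0.12,0.88]$, and that
$w_n\ge e^{-na}$ near one of its points $x_0$, where $a<b$. We claim that
$w_n\ge e^{-nI_1(x)-o(n)}$, locally uniformly, at all $x$ in the interval
with $I_1(x)<b$.

Put $k=\lfloor\gamma n\rfloor$ with $\gamma$ small. Consider a tube of width
$\gamma'n$, with $\gamma'\ll\gamma$, around the segment from $(n,xNn)$ to
$(k,x_0Nk)$. Its slope is $x'N$ with $x'=x+O(\gamma)$. Tilt $\calp_1$ to have
this mean and apply the law of large numbers. The probability $\pi_j$ of
staying in the tube from time $n$ down to time $j$ is then seen to be
$\exp(-(n-j)I_1(x')+O(\gamma'n))$. Iterating (\ref{twophase}) inside the tube
gives
\[
w_n\ge e^{-ka}\pi_k-C\sum_{j=k}^{n-1}e^{-jb}\pi_{j+1}.
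\]
The ratio of the $j$th term of the sum to the first term is at most
\[
\exp\big(-k(b-a)-(j-k)(b-I_1(x'))+O(\gamma'n)\big).
\]
So the sum is negligible for small $\gamma'$. Letting $\gamma'\to0$ and then
$\gamma\to0$ proves the claim.

Apply the claim on $(0.87,0.88)$ with $a=1.62$ and $b=1.625$, as Lemma
\ref{crude} allows. It gives $w_n\ge e^{-0.1n}$ near $0.875$. Apply it again
on $(x^*,0.88)$ with $a=0.1$ and $b=I^*$, using (\ref{wrongsign}). For every
$\gamma>0$ and large $n$, we find that $w_n>0$ at interior levels above
$x^*+\gamma$. The symmetric argument, starting from $(0.12,0.13)$, gives
$w_n<0$ at interior levels below $x^*-\gamma$.

The residue chain does not depend on the decisions on standard requests. So
the supply to all other requests obeys a functional law of large numbers. On
the fluid scale the stock thus falls at rate $\mu\ge0.9N$ above level $x^*$,
and at a rate of at most $0.101N$ below it. Hence it reaches level $x^*$ and
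stays there:
\[
Y_T(\lfloor sT\rfloor)/T\longrightarrow\min\{\mu s,\ 0.88N-x^*N(1-s)\}
\]
in probability, uniformly on compact subsets of $[0,1)$. Since $Y_T$ is
nondecreasing and at most $W$, the convergence is uniform on $[0,1]$. $\Box$

\begin{thm}\label{undec}
From a two-counter machine one can compute an integer $N$ and a finite
rational distribution with three prices such that, for
$W=\lfloor0.88NT\rfloor$, the problem has a fluid limit if and only if the
machine halts. Hence the existence of a fluid limit is undecidable.
\end{thm}

\noindent{\bf Proof} Take the field given by Lemmas \ref{machine} and
\ref{embed}. Choose $K$ so that the terms $O(1/K)$ in Lemma \ref{clt} are
less than $1/(3N)$ in modulus. Apply Lemma \ref{reduce} with tolerance
$\delta'$, and with $p_0$ small enough for Lemma \ref{turnpike}.

If the machine halts, one order is eventually displayed, and Lemma
\ref{turnpike} applies. Otherwise there are two orders whose values of $f$
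differ by at least $1/N$. Each governs the periods $0.94T\le n\le T$ for
arbitrarily large $T$. By Lemma \ref{clt}, $Y_T(\lfloor T/20\rfloor)/T$ then
has two different subsequential limits.

It remains to check that the choices are effective. Each parameter is a
rational number subject to finitely many explicit bounds, or to a condition
on the spectrum and eigenvectors of a rational matrix that can be tested
exactly. The constants in the matrix estimate of Lemma \ref{embed} can be
computed from Jordan forms over the algebraic numbers. In Lemma
\ref{reduce}, continuity in $p_0$ and $\varepsilon$ is used over fixed finite
horizons, with explicit Lipschitz constants. The convergence to $-\kappa$
has the explicit rate $(1-p_0/(2N))^n$. The convergence of $\Lambda_i$ is
quantified by the row sums. None of these choices depends on the run of the
machine. $\Box$

\section{Multi-dimensional Stochastic Knapsack Problems}\label{sec:multi}

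In the multi-dimensional problem of \cite{lu}, a request asks for a vector of
resources. Both theorems carry over to any number of resources, by adding
resources that never run out. With two resources, the oscillation can cover
almost all of the demand for one of them.

\begin{thm}
For every $\zeta\in(0,1/2)$ there is a two-resource problem, with finitely
many types and capacities proportional to $T$, which has the following
property for an open set of arrival probabilities. With probability tending
to one, the optimal policy meets more than a share $1-\zeta$ of the demand
for the second resource along one sequence of horizons, and less than a
share $\zeta$ along another.
\end{thm}

\noindent{\bf Proof} In Theorem \ref{main}, let each marked request also use
one unit of a second resource with capacity $T$. This constraint never binds,
so the optimal decisions are unchanged. The claim is Theorem \ref{main}(ii).
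$\Box$

\end{document}
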